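# A Formula for the Sharp Detection Threshold in Combinatorial Testing

Claude

*Autonomous unpublished manuscript*

## Abstract

In combinatorial testing one observes a Gaussian vector and must decide whether the coordinates in some unknown member of a given class of sets have been shifted by $\mu$. Addario-Berry, Broutin, Devroye and Lugosi posed the problem of finding the smallest detectable shift from the structure of the class. For a general class this shift has been known only up to a constant factor. We define a number $\mu_*$ through an explicit sum of inclusion probabilities and prove that the minimax risk falls from nearly one to nearly zero within distance $O(1+\mu_*^{7/8})$ of $\mu_*$. The result holds for every class, and its constants do not depend on the dimension. So every sequence of classes whose threshold diverges has a sharp threshold, and the formula gives its leading constant. We evaluate the formula for planted graphs of bounded degree, for matchings and for trees. For trees with $m^\alpha$ edges in the complete graph on $m$ vertices, the detection boundary consists of infinitely many arcs.

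## 1 Introduction

Many detection problems ask whether a structured group of measurements is unusually large. Addario-Berry et al. (2010) put these problems in one model. A class $\mathcal C$ of subsets of $[n]=\{1,\dots,n\}$ is given, and we observe $X\in\mathbb R^n$. Under the null hypothesis $X$ is standard Gaussian. Under the alternative, the coordinates in one unknown set $S\in\mathcal C$ have mean $\mu$. The class may consist of all sets of a given size, of submatrices, or of the matchings or trees of a graph. The problem is to determine from $\mathcal C$ the values of $\mu$ at which the hypotheses can be told apart.

Sharp answers, with the correct leading constant, have been found one class at a time. Examples are sets of a given size (Ingster, 1997; Donoho and Jin, 2004) and submatrices (Butucea and Ingster, 2013). The general tool is the second moment $\mathbb E e^{\mu^2|S\cap S'|}$ of the likelihood ratio, where $S$ and $S'$ are drawn independently from a prior. Abdalla et al. (2026) showed that pairwise correlations give the order of the threshold for regular sets of directions, and arXiv:2612.47594 removed the regularity assumption by comparing the shifts $\mu$ and $\mu/2$. The second moment cannot give the constant. For the $n$ singletons it diverges at $\sqrt{\ln n}$ under every prior, while the threshold is $\sqrt{2\ln n}$. To our knowledge, no earlier result gives the constant for a general class or shows that a sharp threshold exists.

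We settle both questions for all classes whose threshold diverges. For a prior $\pi$ on $\mathcal C$, let $\pi_A$ be the probability that $A\subseteq S$, and put

$$
\Psi(\pi,\mu)=\sum_{A\ne\emptyset}\pi_A^2\,\exp\left(\mu^2|A|-\int_{1/2}^{3/2}\max_{B\subseteq A}\bigl\{\ln\pi_B+s\mu^2|B|\bigr\}\,ds\right). \tag{1}
$$

The threshold is

$$
\mu_*=\sup\bigl\{\mu\ge0:\ \Psi(\pi,\mu)\le\tfrac12\text{ for some prior }\pi\bigr\}, \tag{2}
$$

with $\mu_*=0$ if the set is empty.

**Contributions.**

1. *A corrected second-moment bound* (Theorem 3.1). The Bayes risk is at least $1-\sqrt{2\Psi}$ for every prior and every $\mu$.
2. *The sharp threshold of every class* (Theorem 4.1). If $\mu_*\to\infty$, the minimax risk tends to one at $(1-\varepsilon)\mu_*$ and to zero at $(1+\varepsilon)\mu_*$. We assume no symmetry and no relation between $\mu_*$, $n$ and the sizes of the sets. Corollary 4.2 treats the Bayes risk of an arbitrary prior.
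3. *Explicit boundaries for graphs* (Theorem 5.1 and Corollary 5.2). We evaluate $\mu_*$ for bounded-degree graphs of polynomially sublinear size, and for matchings, paths and trees.

**Organization.** Section 2 defines the risks. Section 3 gives the bound, Section 4 shows that it is sharp, and Section 5 applies it to graphs. Section 6 covers related work and limitations. All proofs are in the appendices.

## 2 Setting

**The testing problem.** Let $\mathcal C$ be a nonempty class of nonempty subsets of $[n]$. Write $P_0=N(0,I_n)$ and $P_S=N(\mu\mathbf 1_S,I_n)$, with expectations $\mathbb E_0$ and $\mathbb E_S$. A test is a measurable function $\phi:\mathbb R^n\to[0,1]$. The minimax risk and the Bayes risk of a prior $\pi$ are

$$
R(\mu)=\inf_\phi\Bigl\{\mathbb E_0\phi+\max_{S\in\mathcal C}\mathbb E_S(1-\phi)\Bigr\},\qquad
R_\pi(\mu)=\inf_\phi\Bigl\{\mathbb E_0\phi+\sum_S\pi(S)\,\mathbb E_S(1-\phi)\Bigr\}.
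$$

Random guessing has risk one. We call $\mathcal C$ *transitive* if some group of permutations of $[n]$ preserves $\mathcal C$ and acts transitively on it.

**Majorants.** In examples it is convenient to use upper bounds on the inclusion probabilities. A *majorant* of $\pi$ is an array $w=(w_A)_{A\subseteq[n]}$ with $w_A\ge\pi_A$ and $w_\emptyset=1$. With $\ln0=-\infty$, put

$$
g_A(u)=\max_{B\subseteq A}\{\ln w_B+u|B|\},\qquad
h_\mu(A)=w_A^2\exp\Bigl(\mu^2|A|-\int_{1/2}^{3/2}g_A(s\mu^2)\,ds\Bigr),
$$

and $\Psi(w,\mu)=\sum_{A\ne\emptyset}h_\mu(A)$. The choice $w_A=\pi_A$ gives (1).

## 3 The Corrected Second-Moment Bound

We first show that a small value of $\Psi$ makes every test nearly useless.

**Theorem 3.1 (Risk bound).** *For every prior $\pi$, every majorant $w$ of $\pi$ and every $\mu\ge0$,*

$$
R_\pi(\mu)\ge1-\sqrt{2\Psi(w,\mu)}.
$$

Since $g_A\ge0$, deleting the integral from (1) can only increase the sum. What remains is $\mathbb E(1+e^{\mu^2})^{|S\cap S'|}-1$, a slight enlargement of the chi-square divergence. The integral lowers the order of the moment. Let $L_A=dP_A/dP_0$ and $0\le x\le1$. Taking $B=\emptyset$ for $s<\frac12+x$ and $B=A$ otherwise gives

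$$
h_\mu(A)\le w_A^{1+x}e^{x(1+x)\mu^2|A|/2}=\mathbb E_0(w_AL_A)^{1+x}. \tag{3}
$$

The maximum over $B$ lets different parts of $A$ use different orders between one and two.

For example, take the uniform prior on the $n$ singletons. If $\frac12\le(\ln n)/\mu^2\le\frac32$, then

$$
\Psi=\exp\Bigl\{-\frac12\Bigl(\frac{\ln n}{\mu}-\frac\mu2\Bigr)^2\Bigr\}.
$$

This reaches $\frac12$ at $\sqrt{2\ln n}-O(1)$, the correct threshold.

## 4 The Sharp Threshold

The main result is that no class needs a further correction.

**Theorem 4.1 (Sharp threshold).** *There is an absolute constant $C$ such that, for every $n$ and every class $\mathcal C$,*

*(i) $R(\mu_*-\Delta)\ge1-2e^{-\Delta^2/4}$ for $0\le\Delta\le\mu_*/2$, and*

*(ii) $R(\mu)\le3e^{-\mu}$ whenever $\mu-C\mu^{7/8}>\mu_*$.*

*If $\mathcal C$ is transitive, both statements also hold when (2) is restricted to the uniform prior.*

Along a sequence of classes, $\mu_*\to\infty$ therefore holds exactly when $R(\mu)\to1$ for every fixed $\mu$. In that case, for each fixed $\varepsilon\in(0,1)$,

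$$
R((1-\varepsilon)\mu_*)\to1,\qquad R((1+\varepsilon)\mu_*)\to0.
$$

The proof of (ii) has three parts. If the risk is not small, some prior gives little mass to every subclass that can be detected with few false alarms. A sum-of-squares statistic detects any subclass whose members contain many well-spread sets from a short list. Together these facts bound the number of sets with large $\pi_A$, and the bounds add up to a bound on (1).

An arbitrary prior may mix easy and hard sets, so its Bayes risk can fall gradually. The same formula describes this curve. For a prior $\pi^0$, let $\beta(\mu)$ be the largest mass $\pi^0(\mathcal D)$ of a subclass $\mathcal D$ with $\Psi(\pi^0(\cdot\mid\mathcal D),\mu)\le e^{-\mu}$, or zero if there is none.

**Corollary 4.2 (Bayes risk).** *For every prior $\pi^0$ and every $\mu>C^8$,*

$$
\beta(\mu)-\sqrt2\,e^{-\mu/2}\le R_{\pi^0}(\mu)\le\beta(\mu-C\mu^{7/8})+3e^{-\mu}.
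$$

## 5 Matchings, Trees and Bounded-Degree Graphs

We now let the coordinates be the edges of the complete graph $K_m$, with $m\to\infty$. For $v\ge2$ and $0\le\alpha<1$, put

$$
\rho(v,\alpha)=\sup_{0<x\le1}\Bigl\{\frac v{1+x}-\frac\alpha x\Bigr\}=
\begin{cases}(\sqrt v-\sqrt\alpha)^2,&v\ge4\alpha,\\ v/2-\alpha,&v<4\alpha.\end{cases}
$$

Consider a graph $H$ and a connected subgraph $J$ with $v_J$ vertices and $d_J\ge1$ edges. Let $m^{\alpha_J}$ be the largest number of edge-disjoint copies of $J$ in $H$.

**Theorem 5.1 (Bounded degree).** *Fix $D\ge1$ and $\varepsilon\in(0,1)$. Let $H=H_m$ have at least one edge, at most $m^{1-\varepsilon}$ vertices and maximum degree at most $D$. The class of copies of $H$ in $K_m$ has*

$$
\mu_*=(1+o(1))\sqrt{2r_m\ln m},\qquad r_m=\min_J\frac{\rho(v_J,\alpha_J)}{d_J}.
$$

**Corollary 5.2 (Matchings and trees).** *Fix $\alpha\in(0,1)$ and let $K=\lfloor m^\alpha\rfloor$. The classes of all matchings, all paths and all trees with $K$ edges have $\mu_*=(1+o(1))\sqrt{2r\ln m}$, with $r$ as follows.*

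| class | $0<\alpha\le\frac12$ | $\frac12\le\alpha<1$ |
|---|---|---|
| matchings | $(\sqrt2-\sqrt\alpha)^2$ | $1-\alpha$ |
| paths, trees | $1-\alpha+\min\limits_{v=2,3,\dots}\dfrac{(\sqrt{v\alpha}-1)^2}{v-1}$ | $1-\alpha$ |

Matchings have the same boundary as unstructured sets of $K$ edges. Connectivity lowers the boundary exactly when $\alpha<\frac12$. The boundary for trees touches the line $1-\alpha$ at $\alpha=\frac12,\frac13,\frac14,\dots$ and lies above it between these points. Near $\alpha=1/v$ it is attained by a test built from subtrees with $v$ vertices.

## 6 Related Work and Limitations

**General classes.** Addario-Berry et al. (2010) analyze the averaging test, the maximum test and the second moment. The closest general result is in arXiv:2612.47594 (Theorem 2 and Corollary 3). It uses a Gaussian reverse Hölder inequality to pass from the second moment at half the amplitude to the affinity at full amplitude, and it answers a question of Abdalla et al. (2026). That result covers arbitrary mean vectors and gives the threshold up to constants. Ours covers indicator vectors and gives the constant.

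**Particular classes.** Truncated second moments give the sharp lower bounds of Ingster (1997) and Butucea and Ingster (2013). Goswami and Mukherjee (2026) obtain sharp risks for submatrices, and Choi et al. (2026) study computational gaps for graph classes. Addario-Berry et al. (2026) treat matchings and spanning trees planted in unweighted random graphs.

**Techniques.** Conditioning on the planted coordinates is the spine argument of Lyons et al. (1995). Spread families and the choice of a maximal link come from work on sunflowers and expectation thresholds (Alweiss et al., 2021; Frankston et al., 2021). Chains of subsets play a similar role in the nonhierarchical random energy model of Bolthausen and Kistler (2006). Lemma C.1 is an exhaustion argument of the kind behind the Maurey–Nikishin theorem, which Shamov (2016) applies to random Gaussian shifts. Lemma C.2 is proved one coordinate at a time, like reverse hypercontractivity (Borell, 1982). Combining a weak second-moment estimate with concentration goes back to Frieze (1990). The hypothesis of Lemma C.4 resembles the globalness condition of Keevash et al. (2024).

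**Limitations.** Theorem 4.1 identifies the leading constant only when the threshold diverges. Without this condition a sharp threshold need not exist. For perfect matchings of a complete bipartite graph, the second moment is at most $\exp(e^{\mu^2}-1)$ and the normalized sum of all coordinates has mean $\mu$. The risk then stays away from both zero and one at every fixed $\mu>0$. Our tests use the value of $\mu$, and we do not claim that they, or $\mu_*$, can be computed in polynomial time. We have not optimized the exponent $7/8$.

## 7 Conclusion

Every combinatorial testing problem with a diverging threshold has a sharp threshold, and (2) gives its location. The formula differs from the second moment by one integral, which lowers the order of the moment on the parts of a set that are most likely to be planted. It remains open to find the constant for general classes whose threshold is bounded or tends to zero, in the cases where that threshold is sharp.

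## A Notation and Standard Facts

**Weightings.** Write $z^A=\prod_{i\in A}z_i$. A *weighting of $d$-sets* assigns a number $c_A\ge0$ to each $A\subseteq[n]$ with $|A|=d$. Put $\|c\|^2=\sum_Ac_A^2$ and $c(S)=\sum_{A\subseteq S}c_A$. The weighting is *$\kappa$-spread* if

$$
\sum_{A\supseteq B}c_A\le\kappa^{-|B|}\sum_Ac_A\qquad\text{for every }B.
$$

For $|B|\le d$, the *link* $c^{(B)}$ is the weighting of $(d-|B|)$-sets that gives weight $c_{A\cup B}$ to each $A$ disjoint from $B$, and zero to the others.

**Fact A.1 (Risks).** The minimax theorem for a finite set of alternatives gives $R(\mu)=\max_\pi R_\pi(\mu)$. The risks do not increase with $\mu$, because replacing $X$ by $aX+\sqrt{1-a^2}Z$, with $Z$ an independent standard Gaussian, multiplies the shift by $a\in[0,1]$. With $\Lambda=\sum_S\pi(S)L_S$, the Cauchy–Schwarz inequality gives

$$
1-R_\pi(\mu)=\tfrac12\mathbb E_0|\Lambda-1|\le\bigl\{2(1-\mathbb E_0\sqrt\Lambda)\bigr\}^{1/2}.
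$$

**Fact A.2 (Paley–Zygmund).** If $U\ge0$ and $0<\mathbb EU^2<\infty$, then $\Pr(U\ge\frac12\mathbb EU)\ge(\mathbb EU)^2/(4\mathbb EU^2)$.

**Fact A.3 (Gaussian concentration, Boucheron et al., 2013, Theorem 5.6).** Let $f$ be a $\lambda$-Lipschitz function of a Gaussian vector with identity covariance. Each tail of $f-\mathbb Ef$ beyond $t$ has probability at most $e^{-t^2/(2\lambda^2)}$. Hence, if $\Pr(f\ge a)\ge\gamma_1$, then with probability at least $1-\gamma_2$,

$$
f\ge a-\lambda\sqrt{2\ln(1/\gamma_1)}-\lambda\sqrt{2\ln(1/\gamma_2)}.
$$

## B Proofs of the Lower Bounds

### B.1 The risk bound

**Lemma B.1.** *For every $A$,*

$$
w_A^2\,\mathbb E_A\frac{L_A}{\max_{B\subseteq A}w_BL_B}\le h_\mu(A).
$$

*Proof.* Under $P_A$ the variables $\ell_i=\mu X_i-\mu^2/2$, $i\in A$, are independent $N(\mu^2/2,\mu^2)$. Let $B_s$ attain $g_A(s\mu^2)$, chosen piecewise constant in $s$. All integrals in this proof are over $[\frac12,\frac32]$. Put $a_i=\int\mathbf 1\{i\in B_s\}\,ds$.

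Among subsets of this interval with measure $a_i$, the rightmost one has the largest integral of $s$. So $\int s\mathbf 1\{i\in B_s\}\,ds\le\frac32a_i-\frac12a_i^2$. A maximum is at least an average, and therefore

$$
\begin{aligned}
\ln\max_{B\subseteq A}w_BL_B&\ge\int\ln w_{B_s}\,ds+\sum_ia_i\ell_i\\
&\ge\int g_A(s\mu^2)\,ds-\mu^2\sum_i\Bigl(\frac32a_i-\frac12a_i^2\Bigr)+\sum_ia_i\ell_i.
\end{aligned}
$$

The lemma follows from $\mathbb E_Ae^{(1-a_i)\ell_i}=\exp\{\mu^2(1-\frac32a_i+\frac12a_i^2)\}$. ∎

*Proof of Theorem 3.1.* Put $W_S=\sum_{\emptyset\ne A\subseteq S}w_AL_A$. Integrating out the coordinates outside $S$ gives

$$
\mathbb E_S[\Lambda\mid X_i,\ i\in S]=\sum_{S'}\pi(S')L_{S\cap S'}\le1+W_S.
$$

We have $\mathbb E_0\sqrt\Lambda=\sum_S\pi(S)\mathbb E_S\Lambda^{-1/2}$. Conditional Jensen's inequality and $(1+W_S)^{-1/2}\ge(1+W_S)^{-1}$ give

$$
1-\mathbb E_0\sqrt\Lambda\le\sum_S\pi(S)\,\mathbb E_S\frac{W_S}{1+W_S}
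\le\sum_{A\ne\emptyset}\pi_A\,\mathbb E_A\frac{w_AL_A}{\max_{B\subseteq A}w_BL_B}.
$$

The second step uses $1+W_S\ge w_BL_B$ for every $B\subseteq S$. By Lemma B.1 the last sum is at most $\Psi(w,\mu)$, and Fact A.1 finishes the proof. ∎

### B.2 Lowering the shift

**Lemma B.2.** *The term $h_\mu(A)$ is nondecreasing in $\mu$. If $g_A(\mu^2/2)=0$ and $0\le\Delta\le\mu/2$, then*

$$
h_{\mu-\Delta}(A)\le e^{-\Delta^2|A|/2}h_\mu(A).
$$

*Proof.* Assume $w_A>0$ and put $d=|A|$. The function $g_A$ is nonnegative and piecewise linear, with slopes in $[0,d]$. Since $\int_{1/2}^{3/2}s\,ds=1$,

$$
\frac{\partial}{\partial\nu}\ln h_\nu(A)=2\nu\int_{1/2}^{3/2}s\bigl(d-g_A'(s\nu^2)\bigr)\,ds\ge0.
$$

Suppose that $g_A(\mu^2/2)=0$, so that $g_A'$ vanishes below $\mu^2/2$. Let $\mu/2\le\nu\le\mu$. The interval $\frac12\le s<\frac12+(\mu-\nu)/\nu$ lies in $[\frac12,\frac32]$, and on it

$$
s\nu^2<\nu^2/2+\nu(\mu-\nu)\le\mu^2/2.
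$$

The derivative is therefore at least $(\mu-\nu)d$. Integrate from $\mu-\Delta$ to $\mu$. ∎

*Proof of Theorem 4.1(i).* Suppose that $\Psi(\pi,\mu)\le\frac12$, and take $w_A=\pi_A$. Call $A$ *flat* if $g_A(\mu^2/2)=0$. Subsets of flat sets are flat.

If $S$ is not flat, some nonempty $A\subseteq S$ attains $g_S(\mu^2/2)$. This $A$ also attains $g_A(s\mu^2)$ for all $s\ge\frac12$, so $h_\mu(A)=\pi_A$. A union bound over such $A$ shows that $S\sim\pi$ is flat with probability at least $\frac12$.

Let $\pi'$ be $\pi$ conditioned on flatness. It has the majorant $w'$ with $w'_A=2\pi_A$ for nonempty flat $A$ and $w'_A=0$ for nonflat $A$. For flat $A$, passing from $w$ to $w'$ does not decrease $g_A$. Lemma B.2 then gives

$$
\Psi(w',\mu-\Delta)\le4e^{-\Delta^2/2}\Psi(\pi,\mu)\le2e^{-\Delta^2/2}.
$$

By Theorem 3.1, $R(\mu-\Delta)\ge1-2e^{-\Delta^2/4}$.

For a fixed class, $R(\mu)\to0$ as $\mu\to\infty$, so the choice $\Delta=\mu/2$ shows that the set in (2) is bounded. It is closed, because $\Psi$ is continuous and the priors form a compact set. If it is nonempty we may take $\mu=\mu_*$, and otherwise (i) is trivial. The same argument applies when only the uniform prior is allowed. ∎

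## C The Converse

In this appendix $\mu$ exceeds a sufficiently large absolute constant $\mu_0$, and $\delta=e^{-\mu}$. The constants $C_1,C_2,\dots$ are absolute.

### C.1 Hard priors

A test $\phi$ *detects* a subclass $\mathcal D$ if $\mathbb E_S\phi\ge1-\delta$ for all $S\in\mathcal D$. A prior $\pi$ is *hard* if

$$
\pi(\mathcal D)\le\delta^{-2}\,\mathbb E_0\phi\qquad\text{whenever }\phi\text{ detects }\mathcal D. \tag{4}
$$

**Lemma C.1.** *If $R_{\pi^0}(\mu)>3\delta$, there is a subclass $\mathcal D$ with $\pi^0(\mathcal D)\ge R_{\pi^0}(\mu)-2\delta$ such that $\pi^0(\cdot\mid\mathcal D)$ is hard. If a transitive class has a hard prior, its uniform prior is hard.*

*Proof.* Start with $\mathcal D=\mathcal C$. As long as some test $\phi$ detects a subclass $\mathcal D'\subseteq\mathcal D$ with $\mathbb E_0\phi<\delta\pi^0(\mathcal D')$, remove $\mathcal D'$ from $\mathcal D$. The process stops because $\mathcal C$ is finite.

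The maximum of the tests used has null expectation at most $\delta$ and detects $\mathcal C\setminus\mathcal D$. Hence $R_{\pi^0}(\mu)\le2\delta+\pi^0(\mathcal D)$, and in particular $\pi^0(\mathcal D)>\delta$. If $\phi$ detects any subclass $\mathcal D'$, the stopping rule gives $\pi^0(\mathcal D'\cap\mathcal D)\le\mathbb E_0\phi/\delta$. Dividing by $\pi^0(\mathcal D)$ gives (4).

Property (4) is preserved by the symmetries of $\mathcal C$ and by averaging, which proves the last claim. ∎

### C.2 A sum-of-squares statistic

A polynomial with a large mean can still be small with high probability. The next lemma replaces it by a statistic with a controlled lower tail, at a constant cost per degree.

**Lemma C.2.** *Let $F(z)=\sum_Va_Vz^V$ be a real multilinear polynomial and let $\sigma>0$. With independent uniform signs $\omega_i$, define*

$$
T(z)=\mathbb E_\omega F(\zeta_1,\dots,\zeta_n)^2,\qquad\zeta_i=z_i+\omega_i\sqrt{2z_i^2+2\sigma^2}.
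$$

*Let $z_1,\dots,z_n$ be independent random variables.*

*(a) If $\mathbb Ez_i=0$ and $\mathbb Ez_i^2\le\sigma^2$ for all $i$, then $\mathbb ET\le\sum_Va_V^2(5\sigma^2)^{|V|}$.*

*(b) If each $z_i$ is either constant or satisfies $\mathbb Ez_i^2\le\sigma^2$, then $\mathbb E[1/T]\le1/F(\mathbb Ez)^2$, where $1/0=\infty$.*

*Proof.* In (a) the $\zeta_i$ are independent and centered, with second moments at most $5\sigma^2$. The monomials $\zeta^V$ are thus orthogonal, which gives the bound.

For (b), put $\bar z_i=\mathbb Ez_i$ and

$$
T_j=\mathbb E_\omega F(\bar z_1,\dots,\bar z_j,\zeta_{j+1},\dots,\zeta_n)^2.
$$

Then $T_0=T$ and $T_n=F(\mathbb Ez)^2$. It suffices to prove $\mathbb E_{z_j}[1/T_{j-1}]\le1/T_j$ for fixed $z_{j+1},\dots,z_n$. By multilinearity there are vectors $a,b$ in the Hilbert space $L^2(\omega_{j+1},\dots,\omega_n)$ with

$$
T_{j-1}=\|a+z_jb\|^2+(2z_j^2+2\sigma^2)\|b\|^2,\qquad T_j=\|a+\bar z_jb\|^2.
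$$

The claim is clear if $z_j$ is constant or $T_j=0$. Otherwise rescale so that $T_j=1$, and put

$$
\xi=(z_j-\bar z_j)\langle b,a+\bar z_jb\rangle,\qquad\lambda=1+2\mathbb E\xi^2.
$$

Because $\bar z_j^2+\operatorname{Var}z_j\le\sigma^2$, we have $2z_j^2+2\sigma^2\ge(z_j-\bar z_j)^2+2\operatorname{Var}z_j$. Projecting on the unit vector $a+\bar z_jb$ gives

$$
T_{j-1}\ge(1+\xi)^2+\xi^2+2\mathbb E\xi^2=\lambda+2\xi+2\xi^2>0.
$$

Since $\lambda\ge1$,

$$
(\lambda+2\xi+2\xi^2)(\lambda-2\xi+2\xi^2)=(\lambda+2\xi^2)^2-4\xi^2\ge\lambda^2.
$$

Hence $\mathbb E_{z_j}[1/T_{j-1}]\le\mathbb E(\lambda-2\xi+2\xi^2)/\lambda^2=(2\lambda-1)/\lambda^2\le1$. ∎

### C.3 Detecting spread families

In C.3 to C.5, $\pi$ is a hard prior and $w_A=\pi_A$. For $\theta\in[0,1]$, put

$$
\kappa=e^{\theta^2\mu^2/2},\qquad p=e^{-(1+\theta)^2\mu^2/2}.
$$

To leading exponential order, a planted coordinate exceeds $(1+\theta)\mu$ with probability $1/\kappa$, and a null coordinate with probability $p$.

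**Lemma C.3.** *Let $c$ be a weighting of $d$-sets and let $M>0$. Let $k$ be an integer with $1\le k\le\mu$ and $(k-1)\mu^2\le\kappa$. Suppose that each $S\in\mathcal D$ has a family $\mathcal G_S$ of $d$-subsets such that the restriction of $c$ to $\mathcal G_S$ is $\kappa$-spread and has total weight at least $M$. Then*

$$
\pi(\mathcal D)\le\Bigl[\frac{\|c\|^2}{M^2}(p\kappa^2)^d\,e^{C_1\mu^{3/2}d}\Bigr]^k.
$$

*Proof.* If $d=0$, then $\mathcal D$ is empty unless $c_\emptyset\ge M$, and the claim holds. Let $d\ge1$, $N=kd$, $\sigma=\sqrt p$ and $\tau=(1+\theta)\mu$. Put

$$
y_i=\min\{1,e^{\mu(X_i-\tau)}\},\qquad z_i=y_i-\mathbb E_0y_i.
$$

Let $T$ be the statistic of Lemma C.2 for the polynomial

$$
F(z)=\sum_{A_1,\dots,A_k}c_{A_1}\cdots c_{A_k}\,\sigma^{N-|V|}z^V,\qquad V=A_1\cup\dots\cup A_k.
$$

*Step 1, the null mean.* Since $0\le\tau\le2\mu$, we have $y_i^2\le e^{\tau(X_i-\tau)}$. So $\mathbb E_0z_i^2\le\mathbb E_0y_i^2\le p$. Each $V$ is the union of at most $\binom Nd^k\le(ek)^N$ tuples. Lemma C.2(a) and the Cauchy–Schwarz inequality give

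$$
\mathbb E_0T\le(5ekp)^N\|c\|^{2k}. \tag{5}
$$

*Step 2, the planted sum.* Fix $S\in\mathcal D$, let $M_S\ge M$ be the weight of $\mathcal G_S$, and put

$$
U=\sum_{A_1,\dots,A_k\in\mathcal G_S}c_{A_1}\cdots c_{A_k}\,\sigma^{N-|V|}y^V.
$$

For $i\in S$ let $q=\mathbb E_Sy_i$. Then

$$
q\ge P_S(X_i\ge\tau)\ge(2\pi)^{-1/2}e^{-(\theta\mu+1)^2/2}\ge e^{-2\mu}/\kappa.
$$

Also $\sigma\kappa\le e^{-\mu^2/4}$ and $\sigma\ge e^{-\mu^2}$, so $e^{-\mu^2}\le\sigma/q\le1$.

Draw $A_1,\dots,A_k$ independently from $\mathcal G_S$ with probabilities $c_A/M_S$. Let $V$ be their union and $V'$ an independent copy of $V$. Spreadness gives

$$
\mathbb E(N-|V|)\le\sum_{j<j'}\mathbb E|A_j\cap A_{j'}|\le\binom k2\frac d\kappa\le\frac N{\mu^2}.
$$

By Jensen's inequality,

$$
\mathbb E_SU=M_S^kq^N\,\mathbb E(\sigma/q)^{N-|V|}\ge M_S^kq^Ne^{-N}.
$$

A union bound over the ways of assigning the elements of $B$ to the $k$ sets gives $\Pr(B\subseteq V')\le(k/\kappa)^{|B|}$. We use $y_i^2\le y_i$ and $\sigma\le q$, and then sum over the possible values $B\subseteq V$ of $V\cap V'$. This gives

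$$
\mathbb E_SU^2\le M_S^{2k}q^{2N}\,\mathbb Eq^{-|V\cap V'|}\le M_S^{2k}q^{2N}\Bigl(1+\frac k{\kappa q}\Bigr)^N.
$$

Since $k/(\kappa q)\le\mu e^{2\mu}$, Fact A.2 gives $P_S(U\ge\frac12\mathbb E_SU)\ge e^{-4\mu N}$.

The logarithm of each nonzero summand of $U$ is $\mu\sqrt N$-Lipschitz in $X$, and hence so is $\ln U$. By Fact A.3, with probability at least $1-\delta/2$,

$$
10^{-N}U\ge u:=M^k\kappa^{-N}e^{-C_2\mu^{3/2}N}. \tag{6}
$$

The number $u$ does not depend on $S$.

*Step 3, centering.* Let $y_*=e^{-(1/4+\theta)\mu^2}$ be the value of $y_i$ at $X_i=3\mu/4$. Then $y_*\le\sigma$ and

$$
\mathbb E_0y_i\le e^{\mu^2/2-\mu\tau}=y_*e^{-\mu^2/4}\le y_*/10.
$$

Under $P_S$, condition on the $\sigma$-field $\mathcal F$ generated by $\max\{X_i,3\mu/4\}$, $i\in S$. The $z_i$ stay independent. Write $\bar z_i$ for their conditional means. There are three cases.

- If $i\notin S$, then $\bar z_i=0$ and the second moment of $z_i$ is at most $\sigma^2$.
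- If $i\in S$ and $X_i>3\mu/4$, then $z_i$ is constant and $\bar z_i\ge0.9y_i$.
- If $i\in S$ and $X_i\le3\mu/4$, then $|z_i|\le y_*\le\sigma$. The variable $t=3\mu/4-X_i\ge0$ has conditional density proportional to $e^{-\mu t/4-t^2/2}$, so it is stochastically smaller than an exponential variable of rate $\mu/4$. Thus $y_i=y_*e^{-\mu t}$ has conditional mean at least $y_*/5$, and $\bar z_i\ge y_*/10\ge y_i/10$.

The polynomial $F$ has nonnegative coefficients and degree at most $N$, so $F(\bar z)\ge10^{-N}U$. By (6), the $\mathcal F$-measurable event $\{F(\bar z)\ge u\}$ has probability at least $1-\delta/2$. On this event, Lemma C.2(b) and Markov's inequality give

$$
P_S(T<\delta u^2/2\mid\mathcal F)\le\delta/2.
$$

So the test $\mathbf 1\{T\ge\delta u^2/2\}$ detects $\mathcal D$. By (4) and Markov's inequality, $\pi(\mathcal D)\le2\delta^{-3}u^{-2}\mathbb E_0T$. Substituting (5) and the value of $u$ proves the lemma. ∎

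### C.4 Counting sets under a hard prior

In C.4 and C.5 we take $k=\lfloor\mu\rfloor$ and $\mu^{-1/4}\le\theta\le1$. Then $\kappa\ge e^{\mu^{3/2}/2}\ge k\mu^2$, so Lemma C.3 applies.

**Lemma C.4 (Moments).** *If $c$ is a weighting of $d$-sets and the weighting $(c_A^2)$ is $(1/p)$-spread, then*

$$
\bigl(\mathbb E_{S\sim\pi}c(S)^k\bigr)^{2/k}\le(p\kappa^2)^de^{C_3\mu^{3/2}d}\|c\|^2.
$$

*Proof.* We may assume $d\ge1$ and $\|c\|=1$. Suppose that $c(S)\ge t>0$, and choose $B\subseteq S$ to maximize $\kappa^{|B|}\sum_{B\subseteq A\subseteq S}c_A$. By maximality, the restriction of $c^{(B)}$ to the subsets of $S$ is $\kappa$-spread and has total weight at least $t\kappa^{-|B|}$.

Put $t_0^2=(p\kappa^2)^de^{C_1\mu^{3/2}d}$. Lemma C.3 for each link and a union bound over $B$ give

$$
\pi(c(S)\ge t)\le(t_0/t)^{2k}\sum_{|B|\le d}\bigl(p^{-|B|}\|c^{(B)}\|^2\bigr)^k.
$$

Each number $p^{-|B|}\|c^{(B)}\|^2$ is at most one by hypothes. These numbers sum to $(1+1/p)^d\le e^{3\mu^2d}$. So the tail is at most $(t_1/t)^{2k}$, where $t_1=t_0e^{3\mu^2d/(2k)}$. Integrating it gives $\mathbb Ec(S)^k\le2t_1^k$. ∎

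Call $A$ *$\theta$-heavy* if $B=A$ maximizes $\pi_Be^{(1/2+\theta)\mu^2|B|}$ over $B\subseteq A$. Since $p\kappa=e^{-(1/2+\theta)\mu^2}$, this means

$$
\pi_A\ge\pi_B(p\kappa)^{|A|-|B|}\qquad\text{for all }B\subseteq A. \tag{7}
$$

In particular, a heavy set has $\pi_A\ge e^{-3\mu^2|A|/2}$. For every set $A$, fix one maximizer of $\pi_Be^{3\mu^2|B|/2}$ over $B\subseteq A$ and call it the *core* of $A$. A core is $1$-heavy.

**Lemma C.5 (Counts).** *Let $B_0\subseteq[n]$ and $d\ge|B_0|$.*

*(a) At most $p^{-(d-|B_0|)}e^{C_4\mu^{3/2}d}$ sets of size $d$ are $\theta$-heavy and contain $B_0$.*

*(b) The sum of $h_\mu(A)$ over the $d$-sets $A$ with core $B_0$ is at most $e^{C_4\mu^{3/2}d}h_\mu(B_0)$.*

*Proof.* Let $c$ be a nonzero weighting of $d$-sets, supported on supersets of $B_0$. Write $\Sigma(B)=\sum_{A\supseteq B}c_A^2$. Choose $B\supseteq B_0$ to maximize $p^{-|B|}\Sigma(B)$, and put $j=|B|-|B_0|$. Then $B$ lies in a set of positive weight, and

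$$
\Sigma(B_0)\le p^{-j}\Sigma(B). \tag{8}
$$

By maximality, the link $c^{(B)}$ satisfies the hypothesis of Lemma C.4. We also have

$$
\sum_{A\supseteq B}c_A\pi_A=\mathbb E_{S\sim\pi}\bigl[\mathbf 1\{B\subseteq S\}\,c^{(B)}(S)\bigr].
$$

Hölder's inequality and Lemma C.4 therefore give

$$
\Bigl(\sum_{A\supseteq B}c_A\pi_A\Bigr)^2\le\pi_B^{2-2/k}(p\kappa^2)^{d-|B|}e^{C_3\mu^{3/2}d}\,\Sigma(B). \tag{9}
$$

We apply this to two weightings. In each case there is nothing to prove if the weighting is zero.

(a) Let $c$ be the indicator of the sets being counted. By (7), the left side of (9) is at least $\Sigma(B)^2\pi_B^2(p\kappa)^{2(d-|B|)}$. Hence

$$
\Sigma(B)\le\pi_B^{-2/k}p^{-(d-|B|)}e^{C_3\mu^{3/2}d}.
$$

Since $B$ lies in a heavy $d$-set, $\pi_B^{-2/k}\le e^{3\mu^2d/k}$. Now (8) gives (a).

(b) Take $\theta=1$, so that $p=e^{-2\mu^2}$ and $p\kappa^2=e^{-\mu^2}$. Let $c_A=\pi_A$ for the $d$-sets with core $B_0$, and $c_A=0$ otherwise. The left side of (9) is then $\Sigma(B)^2$.

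Since $B$ lies in a set with core $B_0$, we have $\pi_B\le b$, where $b=\pi_{B_0}e^{-3\mu^2j/2}$. Since $B_0$ is $1$-heavy, $b\ge e^{-3\mu^2d/2}$. Thus $\pi_B^{2-2/k}\le b^2e^{3\mu^2d/k}$. From (8) and (9),

$$
\Sigma(B_0)\le e^{2\mu^2j}\,b^2\,e^{-\mu^2(d-|B|)}e^{C_4\mu^{3/2}d}
=\pi_{B_0}^2e^{-\mu^2(d-|B_0|)}e^{C_4\mu^{3/2}d}.
$$

Multiply by $e^{\mu^2d}$ and use $g_A\ge g_{B_0}$ to obtain (b). ∎

### C.5 Summing the counts

**Proposition C.6.** *Every hard prior satisfies $\Psi(\pi,\mu-C_5\mu^{7/8})\le e^{-\mu}$.*

*Proof. Step 1, a single set.* For nonempty $B$, consider the test that rejects when $\sum_{i\in B}X_i\ge(\mu-\sqrt{2\mu})|B|$. By the Gaussian tail bound it detects $\{S:B\subseteq S\}$. So (4) gives

$$
\pi_B\le e^{2\mu}e^{-(\mu-\sqrt{2\mu})^2|B|/2}\le e^{-\mu_1^2|B|/2},\qquad\mu_1=\mu-2\sqrt\mu.
$$

Consequently, for every $A$,

$$
g_A(\mu_1^2/2)=0,\qquad g_A(\mu^2/2)\le2\mu^{3/2}|A|. \tag{10}
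$$

*Step 2, a chain inside a heavy set.* Fix $d\ge1$. Put $I=\lfloor\mu^{1/4}\rfloor$ and $\theta_j=j/I$. Let $B$ be $1$-heavy with $|B|\le d$, and set $B_I=B$. For $j=I-1,\dots,1$, let $B_j$ maximize $\pi_{B'}e^{(1/2+\theta_j)\mu^2|B'|}$ over $B'\subseteq B_{j+1}$. Set $B_0=\emptyset$. Then $B_j$ is $\theta_j$-heavy for $j\ge1$.

Write $b_j=|B_j|$, and let $b(u)=b_j$ on $(\theta_{j-1},\theta_j]$. Put

$$
G(u)=g_B\bigl((\tfrac12+u)\mu^2\bigr),\qquad f_j(u)=\ln\pi_{B_j}+(\tfrac12+u)\mu^2b_j.
$$

Each $f_j$ lies below $G$ and has slope $\mu^2b_j$. Moreover $f_I(1)=G(1)$, and $f_j(\theta_j)\ge f_{j+1}(\theta_j)$ for $1\le j<I$. Following these lines from $u=1$ downward gives

$$
G(t)\ge G(1)-\mu^2\int_t^1b(u)\,du,\qquad0\le t\le1.
$$

We use this inequality once at $t=0$ and once integrated over $t$. Since $\ln\pi_B=G(1)-\frac32\mu^2b_I$,

$$
\begin{aligned}
\ln h_\mu(B)&=2G(1)-\int_0^1G(t)\,dt-2\mu^2b_I\\
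&\le G(0)+\mu^2\int_0^1(1+u)b(u)\,du-2\mu^2b_I\\
&=G(0)-\frac{\mu^2}2\sum_{j=1}^I(1+\theta_{j-1})^2(b_j-b_{j-1}).
\end{aligned} \tag{11}
$$

*Step 3, the number of chains.* Apply Lemma C.5(a) to choose $B_1,\dots,B_I$ in turn. The number of chains with given sizes is at most

$$
\exp\Bigl\{\frac{\mu^2}2\sum_{j=1}^I(1+\theta_j)^2(b_j-b_{j-1})+C_4I\mu^{3/2}d\Bigr\}. \tag{12}
$$

The first term of this exponent exceeds the term subtracted in (11) by at most $2\mu^2d/I$. There are at most $(d+1)^I\le e^{Id}$ sequences of sizes, and $G(0)\le2\mu^{3/2}d$ by (10). Hence

$$
\sum_{B\ 1\text{-heavy},\ |B|\le d}h_\mu(B)\le e^{C_6\mu^{7/4}d}.
$$

Grouping the $d$-sets by their cores and applying Lemma C.5(b) gives

$$
\sum_{|A|=d}h_\mu(A)\le e^{C_7\mu^{7/4}d}.
$$

*Step 4, lowering the shift.* Define $\Delta>0$ by $\Delta^2/2=(C_7+1)\mu^{7/4}$. For $\mu_0$ large, $\Delta\le\mu_1/2$. Lemma B.2 and (10) give

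$$
h_{\mu_1-\Delta}(A)\le e^{-\Delta^2|A|/2}h_{\mu_1}(A)\le e^{-\Delta^2|A|/2}h_\mu(A).
$$

Therefore $\Psi(\pi,\mu_1-\Delta)\le\sum_{d\ge1}e^{-\mu^{7/4}d}\le e^{-\mu}$. The proposition follows because $\mu_1-\Delta\ge\mu-C_5\mu^{7/8}$ and $\Psi$ is nondecreasing. ∎

### C.6 Proofs of Theorem 4.1(ii) and Corollary 4.2

Take $C\ge\max\{C_5,\mu_0^{1/8}\}$. The hypotheses of both statements imply $\mu>C^8\ge\mu_0$.

Suppose that $R(\mu)>3e^{-\mu}$. Fact A.1 and Lemma C.1 give a hard prior $\pi$, which can be taken uniform if the class is transitive. Proposition C.6 and Lemma B.2 give $\Psi(\pi,\mu-C\mu^{7/8})\le\frac12$. So $\mu_*\ge\mu-C\mu^{7/8}$, which proves Theorem 4.1(ii).

For the upper bound in Corollary 4.2, we may assume $R_{\pi^0}(\mu)>3e^{-\mu}$. The subclass from Lemma C.1 has mass at least $R_{\pi^0}(\mu)-2e^{-\mu}$. By Proposition C.6 it is admissible in the definition of $\beta(\mu-C\mu^{7/8})$.

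For the lower bound, the definition of the Bayes risk gives $R_{\pi^0}\ge\pi^0(\mathcal D)R_{\pi^0(\cdot\mid\mathcal D)}$ for every subclass of positive mass. Apply Theorem 3.1 to the conditional prior. ∎

## D Proofs for Graphs

### D.1 Proof of Theorem 5.1

For large $m$ we have $\alpha_J\le1-\varepsilon/2$. So $\rho(v_J,\alpha_J)\ge v_J/2-\alpha_J\ge\varepsilon v_J/4$, while $d_J\le Dv_J/2$. Together with the choice of a single edge for $J$, this gives $\varepsilon/(2D)\le r_m\le2$.

Fix $0<\eta<\varepsilon/(2D)$ and write $\mu^2=2r\ln m$. By Theorem 4.1, it suffices to show that $R(\mu)\to1$ at $r=r_m-\eta$ and $R(\mu)\to0$ at $r=r_m+\eta$. We drop the subscript $J$ from $v$, $d$ and $\alpha$.

**Below the boundary.** Let $\pi$ be the uniform prior, obtained from a uniform injection of the vertices of $H$ into $K_m$. For a connected edge set $J$, let $\operatorname{emb}(J)$ count the injective homomorphisms from $J$ to $H$, and put

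$$
w_J=\operatorname{emb}(J)(2/m)^v.
$$

For a general edge set $A$, let $w_A$ be the product over its components. If $A$ has $v'$ vertices, each embedding of $A$ in $H$ is realized with probability $1/(m(m-1)\cdots(m-v'+1))$. This is at most $(2/m)^{v'}$, since $H$ has at most $m/2$ vertices for large $m$. So $w$ is a majorant of $\pi$.

Every copy of $J$ in $H$ meets one of the at most $vm^\alpha$ vertices of a maximum edge-disjoint family of copies. Extending along a spanning tree of $J$ gives $\operatorname{emb}(J)\le m^\alpha v^2D^{v-1}$. Since $v\le2d$, we get $w_J\le C_D^dm^{\alpha-v}$ for a constant $C_D\ge1$ that depends only on $D$.

For each connected subgraph $J$ of $H$ there is $x\in[\eta/4,1]$ with

$$
\frac v{1+x}-\frac\alpha x\ge\rho(v,\alpha)-\frac{\eta d}2\ge rd+\frac{\eta d}2.
$$

Indeed, raising $x$ to $\eta/4$ costs at most $v\eta/4\le\eta d/2$.

In $g_A(s\mu^2)$, choose for $B$ the union of the components of $A$ whose $x$ satisfies $\frac12+x\le s$. As in (3), $h_\mu(A)$ is then at most the product over the components of

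$$
t_J=w_J^{1+x}m^{x(1+x)rd}.
$$

There are at most $m^v$ copies of $J$ in $K_m$, and

$$
m^vt_J\le C_D^{2d}\,m^{-x(1+x)\left(\frac v{1+x}-\frac\alpha x-rd\right)}\le C_D^{2d}m^{-\eta^2d/8}.
$$

The connected subgraphs of $H$ with $d$ edges have at most $2^{(d+1)^2}$ isomorphism types. They also have at most $mD^{2d}$ types, since each is traced by a walk of length $2d$. Use the first bound for $d\le\sqrt{\ln m}$ and the second otherwise. The number of types is then at most $m^{o(1)d}$, uniformly in $d$. Summing over all collections of components gives

$$
1+\Psi(w,\mu)\le\exp\Bigl(\sum_{d\ge1}m^{-(\eta^2/8-o(1))d}\Bigr)\to1.
$$

Theorem 3.1 now gives $R(\mu)\to1$.

**Above the boundary.** Let $J$ attain $r_m$, and suppose that $R(\mu)>3e^{-\mu}$, so that a hard prior exists. Apply Lemma C.3 with $k=1$, with $c$ the indicator of the copies of $J$ in $K_m$, and with

$$
M=m^\alpha,\qquad\theta=\min\{1,\sqrt{\alpha/(rd)}\}.
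$$

Here $\kappa^d=m^{\theta^2rd}\le M$, so a family of at least $M$ edge-disjoint copies is $\kappa$-spread. We may therefore take $\mathcal D=\mathcal C$. Since $\|c\|^2\le m^v$ and $(p\kappa^2)^d=m^{-(1+2\theta-\theta^2)rd}$, the lemma gives

$$
1\le m^{v-f(rd)+o(1)d},\qquad
f(t)=\begin{cases}2\alpha+2t,&t\le\alpha,\\(\sqrt t+\sqrt\alpha)^2,&t\ge\alpha.\end{cases}
$$

The function $f$ is continuous, has slope at least one, and satisfies $f(\rho(v,\alpha))=v$. Since $rd=\rho(v,\alpha)+\eta d$, the exponent is at most $-(\eta-o(1))d$. This is impossible for large $m$. Hence $R(\mu)\le3e^{-\mu}\to0$. ∎

### D.2 Proof of Corollary 5.2

The only connected subgraph of a matching is an edge, so Theorem 5.1 gives $r=\rho(2,\alpha)$.

The connected subgraphs of a path are paths. They have $\alpha_J\le\alpha$, and $\alpha_J\to\alpha$ at each fixed length. Since $\rho$ is continuous and nonincreasing in its second argument,

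$$
r_m\to r=\inf_{v\ge2}\frac{\rho(v,\alpha)}{v-1}.
$$

The entries of the table follow from the identities

$$
(\sqrt v-\sqrt\alpha)^2=(v-1)(1-\alpha)+(\sqrt{v\alpha}-1)^2,
$$

$$
v/2-\alpha=(v-1)(1-\alpha)+(v-2)(\alpha-\tfrac12).
$$

For $\alpha\le\frac12$ we use the first, since $v\ge4\alpha$ for all $v\ge2$. For $\alpha\ge\frac12$ we use the second, together with $\rho(v,\alpha)\ge v/2-\alpha$ and equality at $v=2$.

The class of trees contains the paths, so its minimax risk is at least theirs. For the other direction, fix $v\ge2$ and put $d=v-1$. In a tree with $K\ge d$ edges, take a maximal family of edge-disjoint subtrees with $d$ edges each, and let $\nu$ be its size. After their edges are deleted, every component has fewer than $d$ edges and contains a vertex of a chosen subtree. Hence

$$
K\le\nu d+\nu(d+1)(d-1)\le2\nu d^2.
$$

Repeat the last argument of D.1 with $M=K/(2d^2)=m^{\alpha-o(1)}$, and with $c$ the indicator of all trees with $v$ vertices in $K_m$. Then $\|c\|^2\le v^vm^v=m^{v+o(1)}$. It follows that $R(\sqrt{2r'\ln m})\to0$ for every fixed $r'>\rho(v,\alpha)/(v-1)$. Taking the infimum over $v$ shows that trees and paths have the same threshold. ∎
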